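\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\gc}{\mathrm{gc}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calC}{\mathcal{C}}

\title{Noisy Graph Isomorphism on Expanders:\\
Few Seeds, Subexponential Time, and a Threshold at $\lambda=d^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider graph matching when the graphs and the noise are both worst-case. Let $G_1$ be any subgraph of a $d$-regular graph on $n$ vertices whose nontrivial eigenvalues are at most $\lambda$ in absolute value. Let $G_2$ be any graph of maximum degree $d$.

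If $\lambda\le\epsilon d^{2/3}$, then $K=d^3n^{O(\log(1/\epsilon)/\log d)}\log^3n$ random seeds from an arbitrary bijection $\pi^*$ suffice to find, in polynomial time, a bijection that preserves as many edges as $\pi^*$ up to an error $O(\epsilon nd)$. Under a margin condition, $\pi^*$ is recovered exactly. Without seeds, the maximum number of common edges can be approximated to the same accuracy in time $n^{O(K)}$, and by the sum-of-squares relaxation of degree $O(K^2)$.

The exponent $2/3$ is optimal for sum-of-squares. There are pairs of $d$-regular graphs with $\lambda\le5d^{2/3}$ that share only an $O(d^{-1/3}\log d)$ fraction of their edges under every bijection, although the relaxation of degree $\Omega(n)$ finds them isomorphic.

These results carry the subexponential algorithm of Mossel and Xu from random graphs with random noise to all sufficiently good expanders with arbitrary noise.
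\end{abstract}

\section{Introduction}

This paper asks which property of a sparse graph allows a few seeds to determine its alignment with a noisy copy. We show that a bound on the second eigenvalue is enough, with no randomness in the graph or in the noise. We also determine, up to a constant factor, the eigenvalue at which the problem becomes exponentially hard for the sum-of-squares hierarchy.

Exact isomorphism can be decided in polynomial time for bounded degree~\cite{Luks} and in quasi-polynomial time in general~\cite{Babai}. In the noisy problem, called \emph{graph matching} or \emph{robust graph isomorphism}, one seeks the bijection that preserves the most edges. Let $G_1,G_2$ be graphs on $[n]$ with adjacency matrices $A,B$ and maximum degree at most $d$. Define
\[
\val(\pi)=\frac1{nd}\sum_{u,v}A_{uv}B_{\pi(u)\pi(v)}\in[0,1],\qquad \OPT=\max_\pi\val(\pi).
\]
Computing $\OPT$ is a quadratic assignment problem, equivalent to computing the edit distance between the two graphs.

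For worst-case inputs, Arora, Frieze and Kaplan~\cite{AFK} approximate the number of common edges within $\epsilon n^2$ in time $n^{O(\log n/\epsilon^2)}$. Dahan, Grohe, Neuen and Novotn\'y~\cite{DGNN} recently replaced $\log n$ in the exponent by the VC dimension. On sparse graphs, however, an error of $\epsilon n^2$ exceeds the number of edges. There the problem appears to be exponentially hard. O'Donnell, Wright, Wu and Zhou~\cite{OWWZ} constructed sparse graphs that differ in a constant fraction of their edges but cannot be distinguished by sum-of-squares proofs of degree $o(n)$. Codenotti, Schoenebeck and Snook~\cite{CSS} obtained such a bound for exact isomorphism on expanders.

The picture is better for random inputs. In the correlated Erd\H{o}s--R\'enyi model, $G_1$ and $G_2$ are independent subsamples, at a constant rate $s$, of a graph drawn from $\mathcal G(n,p)$. Polynomial-time algorithms are known when the squared correlation exceeds Otter's constant~\cite{MWXY,GMS}, and when $np$ is polynomial in $n$~\cite{DL}. Outside these cases there is low-degree evidence of hardness~\cite{DDL}. Nevertheless, Mossel and Xu~\cite{MX} gave a subexponential algorithm for every constant $s$. They showed that if $np\le n^a$ with $a<1/6$ and $nps^2-\log n\to\infty$, then $n^{3a}$ correctly matched pairs, called \emph{seeds}, determine the whole matching in polynomial time. Enumerating the seeds takes time $\exp(n^{O(a)})$.

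Their algorithm counts the seeds shared by large neighborhoods. Its analysis relies on independence, but the underlying idea seems to need only that neighborhoods grow quickly. This motivates the following deterministic model. Write $J$ for the all-ones matrix.

\begin{definition}[$(d,\lambda)$-graphs]
A symmetric nonnegative $n\times n$ matrix $A$ is \emph{$(d,\lambda)$-dominated} if $A\le R+\frac dnJ$ entrywise for some symmetric $R$ with operator norm $\|R\|\le\lambda$. A \emph{$(d,\lambda)$-graph} is a graph of maximum degree at most $d$ whose adjacency matrix is $(d,\lambda)$-dominated.
\end{definition}

A $d$-regular graph whose nontrivial eigenvalues lie in $[-\lambda,\lambda]$ is a $(d,\lambda)$-graph, and so is each of its subgraphs.

\begin{definition}[Worst-case seeded matching]
An adversary chooses $G_1$, $G_2$ and a bijection $\pi^*$. The algorithm receives the two graphs and independent \emph{seeds} $(v,\pi^*(v))$, where each $v$ is uniform in $[n]$.
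\end{definition}

The gap between the worst-case and the random results raises two questions.

\begin{question}
Do few seeds, and hence subexponential time, suffice on every good expander and for arbitrary noise?
\end{question}
\begin{question}
How much expansion is needed?
\end{question}

We answer the first question positively when $\lambda\ll d^{2/3}$, a range well beyond the Ramanujan bound $2\sqrt{d-1}$. For the second, we show that $d^{2/3}$ is the threshold for sum-of-squares.

\subsection{Main Results}

All our positive results are under the following assumptions, where $n,d\ge2$ and logarithms are natural:
\begin{gather}
0<\epsilon\le\tfrac12,\quad \lambda=\epsilon d^{2/3},\quad G_1\text{ is a $(d,\lambda)$-graph},\quad G_2\text{ has maximum degree at most }d,\label{eq:assume}\\
K:=\left\lceil128\,d^3(\log n)^3\,n^{14\log(1/\epsilon)/\log d}\right\rceil\le n.\label{eq:K}
\end{gather}
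No expansion is required of $G_2$. For fixed $\epsilon$ and large $n$, the inequality in \eqref{eq:K} holds whenever $d_0(\epsilon)\le d\le n^{1/4}$. Moreover, $K=n^{o(1)}$ if $d\to\infty$ and $d=n^{o(1)}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and \eqref{eq:K}, and let $\pi^*$ be any bijection. Given $2K$ seeds, Algorithm~\ref{alg:main} runs in polynomial time and, with probability at least $1-2/n$, outputs a bijection $\hat\pi$ with
\[
\val(\hat\pi)\ge\val(\pi^*)-12\epsilon.
\]
\end{theorem}

The graphs need not be nearly isomorphic: the theorem is meaningful for any constant value of $\val(\pi^*)$.

To state the converse, we recall the sum-of-squares relaxation. It has variables $z_{ux}$ for $u,x\in[n]$, subject to
\begin{equation}\label{eq:axioms}
z_{ux}^2=z_{ux},\qquad \sum_xz_{ux}=\sum_uz_{ux}=1,\qquad z_{ux}z_{uy}=z_{ux}z_{vx}=0\quad(x\ne y,\ u\ne v).
\end{equation}
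A \emph{pseudo-expectation} of degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$ that has $\pE1=1$, is nonnegative on squares, and respects all polynomial multiples of the identities \eqref{eq:axioms}. Let $\SOS_D\ge\OPT$ be the maximum of $\frac1{nd}\pE\sum A_{uv}B_{xy}z_{ux}z_{vy}$ over such functionals.

\begin{theorem}\label{thm:converse}
Let $q\ge5$ be prime and $d=q^2(q-1)$. There is $c_d>0$ such that, for infinitely many $n$, there are $d$-regular graphs $G_1,G_2$ on $n$ vertices whose nontrivial eigenvalues are all at most $5d^{2/3}$ in absolute value, and for which
\[
\OPT\le400\,d^{-1/3}\log d\qquad\text{but}\qquad\SOS_{\lfloor c_dn\rfloor}=1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:converse}. The point of the theorem is the eigenvalue bound, because slightly below that bound the same relaxation succeeds.

\begin{theorem}\label{thm:sos}
Under \eqref{eq:assume} and \eqref{eq:K}, we have $\SOS_{K^2}\le\OPT+9\epsilon$.
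\end{theorem}

Thus, for large fixed $d$, the degree needed for a constant accuracy jumps from $n^{O(1/\log d)}$ to $\Omega(n)$ as $\lambda/d^{2/3}$ moves between two constants.

We turn to exact recovery. Let $W_{ux}=\sum_vA_{uv}B_{\pi^*(v)x}$ count the common neighbors of $u$ and $x$ under $\pi^*$. We say that $\pi^*$ has \emph{margin} $\sigma>0$ if
\[
W_{u,\pi^*(u)}\ge W_{ux}+\sigma d\qquad\text{for all $u$ and all }x\ne\pi^*(u).
\]
In other words, counting common neighbors would identify each vertex, with room to spare, if all other vertices were seeds.

\begin{theorem}\label{thm:exact}
Suppose that $\pi^*$ has margin $\sigma$, and that \eqref{eq:assume} and \eqref{eq:K} hold with $\epsilon\le\sigma^2/100$. Given $3K$ seeds, Algorithm~\ref{alg:exact} runs in polynomial time and outputs $\pi^*$ with probability at least $1-3/n$.
\end{theorem}

As in~\cite{MX}, a seeded algorithm yields a seedless one.

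\begin{theorem}\label{thm:seedless}
Under \eqref{eq:assume} and \eqref{eq:K}, a deterministic algorithm without seeds finds a bijection $\hat\pi$ with $\val(\hat\pi)\ge\OPT-12\epsilon$ in time $n^{O(K)}$.
\end{theorem}

To our knowledge, no subexponential algorithm with this guarantee was known even for two arbitrary Ramanujan graphs of large constant degree.

\begin{remark}\rm
Here are two instances of Theorem~\ref{thm:exact}, for fixed $s\in(0,1]$.

(a) Take any non-bipartite Ramanujan graph of large fixed degree $d$ without $4$-cycles. An adversary chooses two subgraphs whose intersection has minimum degree at least $sd$, and relabels one of them. The margin is at least $s-1/d$, so $n^{O(\log(2/s)/\log d)}$ seeds give exact recovery.

(b) Consider the correlated Erd\H{o}s--R\'enyi model with $np\le n^{1/4}$ and $nps^2\ge C\log n$ for a large constant $C$, and put $d=3np$. With high probability $G_1$ is a $(d,O(\sqrt d))$-graph~\cite{FO}. Chernoff bounds show that all degrees are at most $2np$, that $W_{u,\pi^*(u)}\ge nps^2/2$, and that all other $W_{ux}$ are $o(np)$. The theorem therefore still applies after an adversary deletes up to $nps^2/10$ edges at each vertex of $G_1$ and changes as many at each vertex of $G_2$. Unlike~\cite{MX}, this does not reach the sharp constant $C=1$.
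\end{remark}

\begin{remark}\rm
Theorem~\ref{thm:converse} concerns sum-of-squares, not all algorithms. Its proof also gives a reduction. Approximating $\OPT$ on these expanders would distinguish nearly satisfiable sparse linear systems with $\Theta(n)$ unknowns from random ones (Appendix~\ref{app:converse}). Hardness assumptions of this type are discussed in~\cite{OWWZ}. Below the threshold we prove no lower bound, although~\cite{DDL} suggests that polynomial time is not achievable without seeds.
\end{remark}

\subsection{Key Algorithmic Ideas and Analysis Techniques}

Following~\cite{MX}, we first count the seeds that lie in large neighborhoods of both $u$ and $x$. In the worst case this count cannot be expected to identify the partner of $u$. We ask it only to reduce the number of candidates from $n$ to $n/d$. For this we define neighborhoods by random-walk probabilities instead of distances.

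That modest reduction is enough to bring expansion into play. Heuristically, a candidate pair is now adjacent to at most about $\lambda^2$ other candidate pairs. Along an edge $uv$, a candidate for $u$ is thus compatible with about $\lambda^2/d$ candidates for $v$. In a good fractional solution that cannot be rounded directly, adjacent vertices therefore have correlation of order at least $d/\lambda^2$. Such a correlation spreads through the whole graph once it exceeds $\lambda/d$, that is, when $\lambda^3\ll d^2$. Lemma~\ref{lem:local} makes this precise, with no loss in the number of candidates.

It remains to remove global correlation. The usual method conditions a high level of the hierarchy, which takes superpolynomial time. We show that true seeds achieve the same effect in polynomial time. Each seed gives an unbiased estimate of a linear functional that separates the current solution from the truth, and a regret bound limits how often this can happen (Lemma~\ref{lem:seeds}).

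Several ingredients come from earlier work. The passage from local to global correlation is from~\cite{AKKSTV,BRS}, and conditioning is from~\cite{BRS,RT}. Long walks were used to obtain subexponential algorithms in~\cite{ABS,OS,HST}. Online learning over semidefinite relaxations appears in~\cite{Chr}, and optimization with revealed labels in~\cite{GMM}. Our rounding refines the cycle-breaking method of~\cite{AFK}. The converse adapts the construction of~\cite{CFI,OWWZ} and the pseudo-expectations of~\cite{Gri,Sch,Tul}.

\section{Our Algorithms}

A \emph{pair} $i=(u,x)$ consists of a vertex $u$ of $G_1$ and a vertex $x$ of $G_2$. It is \emph{true} if $x=\pi^*(u)$. We always write $i=(u,x)$ and $j=(v,y)$, and we regard $n\times n$ matrices also as vectors indexed by pairs. Put
\[
M_{ij}=A_{uv}B_{xy},\qquad Q(X)=X^\top MX,\qquad Q_U(Y)=\sum_{i,j\in U}M_{ij}Y_{ij},
\]
where $U$ is a set of pairs and $Y$ is a matrix indexed by pairs. Let $X^*$ be the indicator of the true pairs and let $Y^*=X^*X^{*\top}$. Then $Q(X^*)=nd\,\val(\pi^*)$. If $X\ge0$ has row sums at most $1$, then every entry of $MX$ lies in $[0,d]$. A set of pairs is \emph{thin} if it has at most $n/d$ elements in each row and in each column.

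Let $\ell$ be the least power of two with $\ell\ge3\log n/\log d$, and set
\[
\kappa=\frac{\epsilon^{2\ell+1}}{8d^3(\ell+1)^2},\qquad\theta=\frac{\epsilon^\ell}{2\kappa n}.
\]
Condition \eqref{eq:K} implies $d<n$ and $\epsilon\ge d^{-1/14}$. Hence $d\ge2^{14}$, $\lambda\ge\sqrt d$, and $\ell+1\le7\log n/\log d\le\log n$. It follows that
\begin{equation}\label{eq:params}
K\ge\frac{16\log n}{\epsilon\kappa},\qquad\theta\le1,\qquad\frac{\ell+1}\theta\le\frac nd,\qquad\Big(\frac{d(\ell+1)}\theta\Big)^2=\frac{\epsilon\kappa n^2}{2d}.
\end{equation}

\subsection{Candidate Lists from Large Neighborhoods}

Define
\[
g_A(u,v)=\sum_{t=0}^\ell d^{-t}(A^t)_{uv},\qquad S_A(u)=\{v:g_A(u,v)\ge\theta\}.
\]
Let $N_A(u)$ be the set of vertices with a neighbor in $S_A(u)$. Define $g_B,S_B,N_B$ in the same way. We call $j$ a \emph{witness} for $i$, and write $j\to i$, if $v\in N_A(u)$ and $y\in N_B(x)$.

\begin{algorithm}[H]
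\caption{Candidate lists from large neighborhoods}\label{alg:lists}
\begin{algorithmic}[1]
\STATE {\bf Input:} $G_1,G_2$ and $K$ seeds.
\STATE Let $U_0$ be the set of pairs for which at least $\kappa K/2$ of the seeds are witnesses.
\STATE Delete from $U_0$ all rows and columns that contain more than $n/d$ pairs of $U_0$.
\STATE {\bf Output:} the remaining thin set $U$.
\end{algorithmic}
\end{algorithm}

\subsection{Matching within the Lists}

For a matrix $Y$ indexed by pairs, let $X$ denote its diagonal, $X_i=Y_{ii}$. Let $\calY$ be the set of symmetric, entrywise nonnegative $Y$ such that:
\begin{itemize}
\item[(R1)] $X$ is doubly stochastic, and $\sum_{y'}Y_{i,(v,y')}=\sum_{v'}Y_{i,(v',y)}=X_i$ for all $i,v,y$;
\item[(R2)] $Y-XX^\top\succeq0$;
\item[(R3)] the matrix $\tilde A_{xy}=\sum_{u,v}A_{uv}Y_{(u,x),(v,y)}$ is $(d,\lambda)$-dominated.
\end{itemize}
This set is convex and contains $Y^*$. For $Y\in\calY$, the entries of $Y/n^2$ sum to one. Define the \emph{global correlation} and the negative entropy by
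\[
\gc(Y)=\frac1{n^2}\sum_{i,j}|Y_{ij}-X_iX_j|,\qquad\Psi(Y)=\sum_{i,j}\frac{Y_{ij}}{n^2}\log\frac{Y_{ij}}{n^2}.
\]
Set $\eta=\frac12\sqrt{(\log n)/K}$ and $\beta=\lambda/(2d)$.

\begin{algorithm}[H]
\caption{Graph matching by removing global correlation}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $G_1,G_2$ and $2K$ seeds.
\STATE Compute $U$ from the first $K$ seeds by Algorithm~\ref{alg:lists}. Call the other seeds $j_1,\dots,j_K$.
\FOR{each integer $\tau\in[-1,nd]$ such that $\calC_\tau=\{Y\in\calY:Q_U(Y)\ge\tau\}$ is nonempty}
\FOR{$t=1,\dots,K$}
\STATE Let $Y_t$ minimize $\Psi(Y)+\eta\sum_{r<t}L_r(Y)$ over $\calC_\tau$, and let $X_t$ be its diagonal.
\STATE Let $F$ be the entrywise sign of $Y_t-X_tX_t^\top$, and define the linear functional
\[
L_t(Y)=\frac{\langle F,Y\rangle-X^\top FX_t}{n^2}-\frac1n\sum_iX_iF_{ij_t}+\frac\beta{nd}X^\top MX_t.
\]
\STATE Round $X_t$ to a bijection by Lemma~\ref{lem:round}.
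\ENDFOR
\ENDFOR
\STATE {\bf Output:} the bijection of largest value among those found.
\end{algorithmic}
\end{algorithm}

The last term of $L_t$ is needed only for exact recovery. Appendix~\ref{app:time} explains how to solve the convex programs in polynomial time.

\subsection{Exact Recovery}

Under the margin condition, one of the matrices $X_t$ is close to $X^*$. Fresh seeds select a good one, and counting common neighbors corrects the remaining errors.

\begin{algorithm}[H]
\caption{Exact recovery}\label{alg:exact}
\begin{algorithmic}[1]
\STATE {\bf Input:} $G_1,G_2$ and $3K$ seeds.
\STATE Run Algorithm~\ref{alg:main} on $2K$ seeds. For each $X_t$ computed, form the map $u\mapsto\arg\max_x(X_t)_{ux}$.
\STATE Let $\phi$ be the map among these that agrees with the most of the remaining $K$ seeds.
\STATE Repeat $\lceil\log n\rceil$ times: replace $\phi$ by the map $u\mapsto\arg\max_x\sum_vA_{uv}B_{\phi(v)x}$.
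\STATE {\bf Output:} $\phi$.
\end{algorithmic}
\end{algorithm}

\subsection{Graph Matching without Seeds}

\begin{proof}[Proof of Theorem~\ref{thm:seedless}]
Run Algorithm~\ref{alg:main} on each of the $n^{4K}$ sequences of $2K$ pairs, and keep the best output. Apply Theorem~\ref{thm:main} with an optimal $\pi^*$. The success probability is positive, so at least one sequence gives value at least $\OPT-12\epsilon$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:lists}}

We first record how expansion is used.

\begin{lemma}\label{lem:expand}
Let $A'$ be $(d,\lambda)$-dominated, with $\lambda\ge\sqrt d$.
\begin{itemize}
\item[(a)] If $w\ge0$ has at most $n/d$ nonzero entries, then $\|A'w\|_2\le2\lambda\|w\|_2$.
\item[(b)] If $\Phi\succeq0$ is entrywise nonnegative, then $\langle A',\Phi\rangle\le\lambda\operatorname{tr}\Phi+\frac dn\sum_{u,v}\Phi_{uv}$.
\end{itemize}
\end{lemma}
\begin{proof}
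By nonnegativity we may replace $A'$ by $R+\frac dnJ$ in both bounds. Then (b) is immediate. For (a), use $\frac dn\|Jw\|_2=\frac d{\sqrt n}\|w\|_1\le\sqrt d\,\|w\|_2$.
\end{proof}

The matrix $g_A$ is symmetric with row sums at most $\ell+1$. By \eqref{eq:params}, we get $u\in S_A(u)$ and $|S_A(u)|\le(\ell+1)/\theta\le n/d$. Also, $v\in N_A(u)$ exactly when $u\in S_A(v')$ for some neighbor $v'$ of $v$. So a given $v$ lies in at most $d(\ell+1)/\theta$ of the sets $N_A(u)$. The same holds for $B$, and therefore
\begin{equation}\label{eq:witness}
\text{each pair is a witness for at most }\frac{\epsilon\kappa n^2}{2d}\text{ pairs.}
\end{equation}

The next lemma says that pairs carrying many common edges have many witnesses. We prove it for pseudo-expectations so that it also serves for Theorem~\ref{thm:sos}. Evaluation at $X^*$ is a pseudo-expectation of every degree.

\begin{lemma}\label{lem:nbhd}
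Let $\pE$ have degree at least $2\ell+2$, let $Y_{ij}=\pE z_iz_j$, and let $I$ be a set of pairs. Then
\[
\sum_{i\in I}\sum_jM_{ij}Y_{ij}\ge\epsilon nd\qquad\text{implies}\qquad\sum_{i\in I}\sum_{j\to i}Y_{ij}\ge\kappa n^2.
\]
\end{lemma}
\begin{proof}
A \emph{common walk} of length $t\le\ell$ is a sequence of pairs $i_r=(u_r,x_r)$, $0\le r\le t$, such that $i_0\in I$, the $u_r$ form a walk in $G_1$, and the $x_r$ form a walk in $G_2$. Its \emph{weight} is $d^{-t}\pE[z_{i_0}\cdots z_{i_t}]$. Weights are nonnegative, since by \eqref{eq:axioms} a monomial equals its square. Let $nw_t$ be the total weight of the common walks of length $t$.

\emph{Step 1: there are many common walks.} By assumption $w_1\ge\epsilon$. Suppose $2t\le\ell$, and let $p_j$ be the sum of $d^{-t}z_{i_0}\cdots z_{i_t}$ over the common walks of length $t$ that end at $j$. One such walk followed by the reversal of another is a common walk of length $2t$. Using $z_j^2=z_j$, and then $z_{vy}z_{vy'}=0$ for $y\ne y'$, we obtain
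\[
nw_{2t}\ge\sum_j\pE p_j^2=\sum_v\pE\Big(\sum_yp_{(v,y)}\Big)^2\ge\sum_v\Big(\sum_y\pE p_{(v,y)}\Big)^2\ge nw_t^2.
\]
Since $\ell$ is a power of two, $w_\ell\ge\epsilon^\ell$.

\emph{Step 2: most of them leave the neighborhood.} For a fixed walk of length $\ell$ in $G_1$, the weights sum to at most $d^{-\ell}$ over all choices of $x_0,\dots,x_\ell$. Let $P_u$ be the coordinate projection onto $S_A(u)$, and $e_u$ the $u$th unit vector. By Lemma~\ref{lem:expand}(a), the common walks of length $\ell$ with all $u_r\in S_A(u_0)$ have total weight at most
\[
\sum_u\big\|(d^{-1}P_uA)^\ell e_u\big\|_1\le n\sqrt{n/d}\,(2\lambda/d)^\ell\le n\epsilon^\ell/2.
\]
Here we used $2\lambda/d\le\epsilon d^{-1/6}$ and $d^{-\ell/6}\le n^{-1/2}$.

\emph{Step 3: they leave at many different places.} Stop each remaining walk at the first time $t\ge1$ at which $u_t\notin S_A(u_0)$ or $x_t\notin S_B(x_0)$. The one-step extensions of a common walk together weigh no more than the walk itself, because degrees are at most $d$ and $\sum_yz_{vy}=1$. So the distinct stopped walks have total weight at least $n\epsilon^\ell/2$.

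If a stopped walk goes from $i$ to $j$, then $j\to i$ and $\min\{g_A(u,v),g_B(x,y)\}<\theta$. Fix such $i,j$. For a fixed walk of length $t$ from $u$ to $v$ in $G_1$, summing over $x_1,\dots,x_{t-1}$ gives weight at most $d^{-t}Y_{ij}$. So all common walks from $i$ to $j$ together weigh at most $g_A(u,v)Y_{ij}$. Summing over $u_1,\dots,u_{t-1}$ instead gives the bound $g_B(x,y)Y_{ij}$. Hence they weigh at most $\theta Y_{ij}$, and
\[
\sum_{i\in I}\sum_{j\to i}Y_{ij}\ge\frac{n\epsilon^\ell}{2\theta}=\kappa n^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lists}
With probability at least $1-1/n$, the output of Algorithm~\ref{alg:lists} satisfies $Q_U(Y^*)\ge Q(X^*)-6\epsilon nd$.
\end{lemma}
\begin{proof}
Let $I$ be the set of true pairs with fewer than $\kappa n$ true witnesses. Lemma~\ref{lem:nbhd} gives $\sum_{i\in I}\sum_jM_{ij}Y^*_{ij}<\epsilon nd$. By the Chernoff bound, a true pair outside $I$ is missing from $U_0$ with probability at most $e^{-\kappa K/8}\le n^{-2}$. Suppose that none is missing.

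By \eqref{eq:witness}, $|U_0|\cdot\kappa K/2\le K\epsilon\kappa n^2/(2d)$, so $|U_0|\le\epsilon n^2/d$. Hence at most $\epsilon n$ rows and $\epsilon n$ columns are deleted. They contain at most $2\epsilon n$ true pairs, and each true pair $i$ has $\sum_jM_{ij}Y^*_{ij}\le d$. Thus $\sum_{i\notin U}\sum_jM_{ij}Y^*_{ij}\le3\epsilon nd$. The terms with $j\notin U$ obey the same bound.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}

\subsection{Success under Small Global Correlation}

The following lemma is where the exponent $2/3$ arises.

\begin{lemma}\label{lem:local}
Let $U$ be thin, and let $Y\in\calY$ satisfy $\gc(Y)\le\lambda/d$. Then $Q(X)\ge Q_U(Y)-4.5\,\epsilon nd$.
\end{lemma}
\begin{proof}
We first transfer the expansion of $G_1$ to the relevant part of $G_2$. Let $B'_{xy}=B_{xy}\mathbf 1\{\tilde A_{xy}\ge\epsilon\}$ and $M'_{ij}=A_{uv}B'_{xy}$. Then $B'\le\tilde A/\epsilon$ entrywise, and
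\[
\sum_{i,j}(M_{ij}-M'_{ij})Y_{ij}=\langle B-B',\tilde A\rangle\le\epsilon nd.
\]
With $\Sigma=Y-XX^\top$, it follows that
\begin{equation}\label{eq:split}
Q_U(Y)\le Q(X)+\epsilon nd+\sum_{i,j\in U}M'_{ij}\Sigma_{ij}.
\end{equation}
Pairs with $X_i=0$ give zero rows of $\Sigma$, and we ignore them. Put $C_{ij}=\Sigma_{ij}/\sqrt{X_iX_j}$. By (R2), $C\succeq0$. Since $C_{ii}=1-X_i$, we have $|C_{ij}|\le1$. By Cauchy--Schwarz, the last sum in \eqref{eq:split} is at most $\sqrt{T_1T_2}$, where
\[
T_1=\sum_{i,j\in U}M'_{ij}\sqrt{X_iX_j},\qquad T_2=\sum_{i,j}A_{uv}\sqrt{X_iX_j}\,C_{ij}^2.
\]

To bound $T_1$, let $Z$ be the $n\times n$ matrix with $Z_{ux}=\sqrt{X_{ux}}\,\mathbf 1\{(u,x)\in U\}$. It has $\|Z\|_F^2\le n$ and thin support. Apply Lemma~\ref{lem:expand}(a) to $A$ and each column of $Z$, and to $\tilde A$ and each row of $Z$. This gives
\[
T_1=\langle AZ,ZB'\rangle\le\|AZ\|_F\|ZB'\|_F\le4\lambda^2n/\epsilon.
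\]

To bound $T_2$, write $T_2=\langle A,\Phi\rangle$ with
\[
\Phi_{uv}=\sum_{x,y}\sqrt{X_{ux}X_{vy}}\,C_{(u,x),(v,y)}^2.
\]
The entrywise square of $C$ is positive semidefinite by the Schur product theorem, and hence so is $\Phi$. For $x\ne y$, (R1) forces $Y_{(u,x),(u,y)}=0$, so $C^2_{(u,x),(u,y)}=X_{ux}X_{uy}$. Therefore
\[
\Phi_{uu}\le\sum_xX_{ux}+\sum_{x,y}X_{ux}X_{uy}=2.
\]
Since $|C_{ij}|\le1$, we also have $\sum_{u,v}\Phi_{uv}\le\sum_{i,j}|\Sigma_{ij}|\le\lambda n^2/d$. Lemma~\ref{lem:expand}(b) now gives $T_2\le3\lambda n$.

Finally, $\lambda^3=\epsilon^3d^2$, so $\sqrt{T_1T_2}\le n\sqrt{12\lambda^3/\epsilon}\le3.5\,\epsilon nd$.
\end{proof}

The rounding step is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Given a doubly stochastic $X$, one can find in deterministic polynomial time a permutation matrix $\Pi$ with $Q(\Pi)\ge Q(X)-17n\sqrt d\ge Q(X)-\epsilon nd$.
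\end{lemma}

\subsection{Seeds Reduce the Global Correlation}

We use the standard regret bound for Follow-the-Regularized-Leader~\cite[Theorem 2.11]{SS}. Let $\Psi$ be $1$-strongly convex on a compact convex set $\calC$ with respect to some norm. Let $L_1,\dots,L_K$ be any linear functions that are $\Lambda$-Lipschitz in that norm. If $Y_t$ minimizes $\Psi+\eta\sum_{r<t}L_r$ over $\calC$, then every $Y\in\calC$ satisfies
\begin{equation}\label{eq:regret}
\sum_{t=1}^K\big(L_t(Y_t)-L_t(Y)\big)\le\frac{\Psi(Y)-\min_\calC\Psi}\eta+\eta\Lambda^2K.
\end{equation}
This inequality is deterministic, so $L_t$ may depend on $Y_t$.

\begin{lemma}\label{lem:seeds}
Fix $U$ and $\tau$ with $Y^*\in\calC_\tau$. With probability at least $1-1/n$ over $j_1,\dots,j_K$, there is a $t$ such that
\[
\gc(Y_t)\le\lambda/d\qquad\text{and}\qquad X^{*\top}MX_t\ge Q(X_t)-\epsilon nd.
\]
\end{lemma}
\begin{proof}
We use the norm $n^{-2}\sum_{i,j}|Y_{ij}|$. In this norm $\Psi$ is $1$-strongly convex by Pinsker's inequality, and its values lie in $[-4\log n,0]$. By (R1), $X_i=\frac1n\sum_jY_{ij}$. So the coefficient of $Y_{ij}/n^2$ in $L_t$ can be taken to be
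\[
F_{ij}-\frac{(FX_t)_i}n-F_{ij_t}+\frac{\beta(MX_t)_i}d\in[-4,4].
\]
Put $\Delta_t=L_t(Y_t)-L_t(Y^*)$. Then \eqref{eq:regret} gives $\sum_t\Delta_t\le16\sqrt{K\log n}$.

Condition on $j_1,\dots,j_{t-1}$, which determine $Y_t$ and $F$. The seed $j_t$ is a uniform true pair, so the mean of $\frac1n\sum_iX_iF_{ij_t}$ is $X^\top FX^*/n^2$. The terms of $n^2\Delta_t$ that involve $F$ therefore have mean
\[
\big(\langle F,Y_t\rangle-X_t^\top FX_t-X_t^\top FX^*\big)-\big(X^{*\top}FX^*-X^{*\top}FX_t-X^{*\top}FX^*\big).
\]
As $F$ is symmetric, this equals $\langle F,Y_t-X_tX_t^\top\rangle=n^2\gc(Y_t)$. Hence the conditional mean of $\Delta_t$ is
\[
\gc(Y_t)+\beta c_t,\qquad\text{where }c_t=\frac{(X_t-X^*)^\top MX_t}{nd}\in[-1,1].
\]
The part of $\Delta_t$ that depends on $j_t$ lies in $[-2,2]$. By the Azuma--Hoeffding inequality, with probability at least $1-1/n$ the conditional means sum to at most $19\sqrt{K\log n}$. In that case some $t$ has
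\[
\gc(Y_t)+\beta c_t\le19\sqrt{(\log n)/K}\le2d^{-3/2}\le\epsilon\beta.
\]
Since $c_t\ge-1$, we get $\gc(Y_t)\le2\beta=\lambda/d$. Since $\gc(Y_t)\ge0$, we get $c_t\le\epsilon$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Consider $\tau=Q_U(Y^*)-1$, which depends only on the first $K$ seeds. With probability at least $1-2/n$, the conclusions of Lemmas~\ref{lem:lists} and~\ref{lem:seeds} both hold. For the index $t$ given by the latter, Lemma~\ref{lem:local} yields
\begin{equation}\label{eq:good}
Q(X_t)\ge\tau-4.5\,\epsilon nd\ge Q(X^*)-11\epsilon nd.
\end{equation}
By Lemma~\ref{lem:round}, rounding $X_t$ gives a bijection of value at least $\val(\pi^*)-12\epsilon$. \qed

\section{Analysis of Algorithm~\ref{alg:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Note that $\sigma\le1$ and $W=MX^*$. For the matrix $X_t$ in \eqref{eq:good}, Lemma~\ref{lem:seeds} gives $\langle X_t,W\rangle\ge\langle X^*,W\rangle-12\epsilon nd$. By the margin condition,
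\[
\sigma d\sum_u\big(1-(X_t)_{u,\pi^*(u)}\big)\le\langle X^*-X_t,W\rangle\le12\epsilon nd.
\]
The map formed from $X_t$ can err at $u$ only if $(X_t)_{u,\pi^*(u)}\le1/2$. So it makes at most $24\epsilon n/\sigma\le0.24\,\sigma n$ errors.

At most $n^4$ maps are formed, and they are independent of the last $K$ seeds. By Hoeffding's inequality, with probability at least $1-1/n$ these seeds estimate all the error rates within $\sqrt{3(\log n)/K}\le\epsilon/2$. The selected map then makes at most $\sigma n/4$ errors.

Let $T$ and $T'$ be the error sets before and after one update, and suppose $|T|\le\sigma n/4$. The score of $(u,x)$ differs from $W_{ux}$ by at most the number of neighbors of $u$ in $T$. Every $u\in T'$ therefore has at least $\sigma d/2$ neighbors in $T$. As $A$ is $(d,\lambda)$-dominated,
\[
\frac{\sigma d}2|T'|\le\lambda\sqrt{|T||T'|}+\frac dn|T||T'|\le\lambda\sqrt{|T||T'|}+\frac{\sigma d}4|T'|.
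\]
Thus $|T'|\le(4\lambda/(\sigma d))^2|T|\le|T|/4$. No error remains after $\lceil\log n\rceil$ updates.
\end{proof}

\section{Analysis of the Sum-of-Squares Relaxation}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Take an optimal pseudo-expectation of degree $K^2$. Let $k=\lceil8\log n/(\epsilon\kappa)^2\rceil$. By \eqref{eq:params}, $K^2\ge2k+2\ell+2$.

We begin with the conditioning argument of~\cite{BRS,RT}. The pseudo-expectation defines consistent joint distributions for the images $\xi_u$ of any $k+1$ vertices. Let $u,v_1,\dots,v_k$ be independent uniform vertices, and let $h_t$ be the average conditional entropy of $\xi_u$ given $\xi_{v_1},\dots,\xi_{v_t}$. Since $0\le h_t\le\log n$, some $t<k$ has $h_t-h_{t+1}\le(\log n)/k$. This difference is the average conditional mutual information between $\xi_u$ and $\xi_{v_{t+1}}$.

Sample $v_1,\dots,v_t$ and their images, and condition on the outcome. That is, replace $\pE[\cdot]$ by $\pE[m\,\cdot]/\pE[m]$, where $m$ is the corresponding monomial. The result is a pseudo-expectation of degree at least $2\ell+2$. Let $Y_{ij}$ be its value on $z_iz_j$. By the inequalities of Pinsker and Jensen, the mean of $\gc(Y)$ is at most $\sqrt{2(\log n)/k}\le\epsilon\kappa/2$. So $\gc(Y)>\kappa/2$ has probability at most $\epsilon$. The objective lies in $[0,1]$, and conditioning preserves its mean. We can therefore fix an outcome with
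\[
\gc(Y)\le\kappa/2\le\lambda/d,\qquad\langle M,Y\rangle\ge(\SOS_{K^2}-\epsilon)nd.
\]

We check that $Y\in\calY$. Nonnegativity, (R1) and (R2) follow from the definition of a pseudo-expectation. For (R3), let $z$ be the $n\times n$ matrix of variables. From $A\le R+\frac dnJ$ we get $\tilde A\le\pE[z^\top Rz]+\frac dnJ$ entrywise. Since $\lambda I\pm R\succeq0$, every unit vector $a$ satisfies
\[
\big|\pE\,(za)^\top R(za)\big|\le\lambda\,\pE\|za\|_2^2=\lambda,
\]
where the equality uses \eqref{eq:axioms}. This proves (R3).

The set $U=\{i:X_i\ge d/n\}$ is thin. By \eqref{eq:witness},
\[
\sum_{i\notin U}\sum_{j\to i}Y_{ij}\le n^2\gc(Y)+\frac dn\cdot\frac{\epsilon\kappa n^2}{2d}\sum_jX_j<\kappa n^2.
\]
Lemma~\ref{lem:nbhd} then gives $\sum_{i\notin U}\sum_jM_{ij}Y_{ij}<\epsilon nd$, so $Q_U(Y)\ge(\SOS_{K^2}-3\epsilon)nd$. Lemmas~\ref{lem:local} and~\ref{lem:round} produce a bijection of value at least $\SOS_{K^2}-9\epsilon$.
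\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\subsection{The Construction}

Fix $q$. There is $\gamma=\gamma(q)>0$ such that, for all large $N$, some $q$-regular bipartite graph $\Gamma$ with $N$ left and $N$ right vertices has the following properties:
\begin{itemize}
\item[(P1)] it has no $4$-cycle;
\item[(P2)] its biadjacency matrix $P$ has second singular value at most $2\sqrt q$;
\item[(P3)] any $k\le\gamma N$ vertices span at most $1.1k$ edges.
\end{itemize}
Indeed, a uniformly random such graph satisfies (P1) with probability bounded away from zero~\cite{MWW}. Its second singular value is at most $2\sqrt{q-1}+o(1)$ with high probability~\cite[Theorem 4]{BDH}. In the configuration model, (P3) fails with probability at most
\[
\sum_{1\le k\le\gamma N}\binom{2N}k2^{qk}(k/N)^{1.1k}\le\sum_{1\le k\le\gamma N}\big(2^{q+1}\mathrm e\,(k/N)^{0.1}\big)^k=o(1)
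\]
if $\gamma$ is small. The same then holds in the uniform model, because the configuration is simple with probability bounded away from zero.

Label the $q$ edges at each left vertex bijectively by elements $a(e)\in\Fq$. For an affine function $f:\Fq\to\Fq$, write $f(e)=f(a(e))$. Our graphs have the $n=q^2N$ vertices $(u,f)$, where $u$ is a left vertex and $f$ is affine.

Let $H_*$ join $(u,f)$ and $(u',f')$ whenever $u\ne u'$ have a common neighbor $w$ in $\Gamma$. By (P1), $w$ is unique. We say that this edge of $H_*$ \emph{uses} the edges $e=uw$ and $e'=u'w$. For $b\in\Fq^{E(\Gamma)}$, let $H_b$ consist of the edges of $H_*$ for which
\begin{equation}\label{eq:edge}
f(e)+b_e=f'(e')+b_{e'}.
\end{equation}
Then $H_b$ is regular of degree $d=q^2(q-1)$, and $H_*$ has degree at most $q^4$. We take $G_1=H_0$ and $G_2=H_b$, with $b$ uniformly random.

These graphs encode the linear system
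\begin{equation}\label{eq:system}
h_w-g_u(e)=b_e\qquad\text{for every edge $e=uw$ of }\Gamma,
\end{equation}
whose unknowns are affine functions $g_u$ and elements $h_w\in\Fq$. The bijection $(u,f)\mapsto(u,f+g_u)$ sends an edge of $H_0$ to an edge of $H_b$ exactly when
\begin{equation}\label{eq:preserve}
g_u(e)+b_e=g_{u'}(e')+b_{e'}.
\end{equation}
So if all but a fraction $\delta$ of the equations \eqref{eq:system} can be satisfied, then $\OPT\ge1-2\delta$. Together with Lemma~\ref{lem:far}, this is the reduction mentioned in the introduction.

Theorem~\ref{thm:converse} follows from the next three lemmas.

\subsection{The Eigenvalues}

\begin{lemma}
For every $b$, all nontrivial eigenvalues of $H_b$ lie in $[-q^2,4q^2]$, and $4q^2\le5d^{2/3}$.
\end{lemma}
\begin{proof}
Let $T$ be the $0/1$ matrix with rows $(u,f)$ and columns $(w,c)$, where $w$ is a right vertex and $c\in\Fq$. Its entry is $1$ when $e=uw$ is an edge of $\Gamma$ and $f(e)+b_e=c$. The adjacency matrix of $H_b$ is $TT^\top-T_0$, where $T_0$ is the block-diagonal part of $TT^\top$, with one block for each $u$. The matrix $T_0$ is positive semidefinite and nonnegative with row sums $q^2$, so $0\preceq T_0\preceq q^2I$.

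Exactly one affine function takes given values at two distinct points. Hence
\[
T^\top T=q^2I+(P^\top P-qI)\otimes J_q.
\]
The eigenvalues of this matrix are $q^2$ and the numbers $q\mu^2$, where $\mu$ is a singular value of $P$. By (P2), the second largest is at most $4q^2$. Weyl's inequalities give the first claim. The second holds because $q\ge5$.
\end{proof}

\subsection{Every Bijection Preserves Few Edges}

\begin{lemma}\label{lem:far}
With probability $1-o(1)$ over $b$, we have $\OPT<\alpha:=\frac{600\log q}{q-1}\le400\,d^{-1/3}\log d$.
\end{lemma}
\begin{proof}
There are too many bijections for a union bound. We show instead that a good bijection contains a small piece that has a short description and imposes many independent conditions on $b$.

Suppose $\val(\pi)\ge\alpha$. Call an edge of $H_0$ \emph{good} if its image is in $H_b$. There are at least $\alpha nd/2$ good edges. Two good edges \emph{conflict} if their images use a common edge of $\Gamma$. A vertex of $H_b$ lies on at most $q^2$ edges that pass through a given right vertex $w$. So a good edge conflicts with at most $2q^4$ others, and at most $2q^2$ of these share an endpoint with it.

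Let $S$ contain each vertex independently with probability $\rho=1/(8q^2)$. Let $\mathcal E$ be the set of good edges inside $S$ that conflict with no other good edge inside $S$. Given that a good edge lies inside $S$, it fails to be in $\mathcal E$ with probability at most $2q^2\rho+2q^4\rho^2<1/2$. Thus $\mathbb E|\mathcal E|>\alpha nd\rho^2/4$. Let $m(S)$ count the edges of $H_0$ inside $S$. Since $\mathbb E\,m(S)=nd\rho^2/2$ and $\mathbb E|S|=\rho n$, some outcome satisfies
\[
|\mathcal E|>\frac\alpha4m(S)+\frac{\alpha\rho d}8|S|.
\]
Some connected component of $(S,\mathcal E)$ satisfies the same inequality. Let it have vertex set $V$, with $|V|=k$, and $r$ edges. As $\alpha\rho d/8\ge9\log q$, we have
\begin{equation}\label{eq:piece}
m(V)\le4r/\alpha,\qquad r\ge9k\log q.
\end{equation}
The images of its edges use $2r$ distinct edges of $\Gamma$, which touch at most $k$ left and $r$ right vertices. In particular $2r\le qk$. Since $2r>1.1(k+r)$, (P3) forces $k+r>\gamma N$. Hence $k\ge\gamma N/q$.

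We now count the possible pieces with given $k$ and $r$, without reference to $b$. There are at most $n(\mathrm ed)^k\le n(\mathrm eq^3)^k$ connected sets $V$ of size $k$ in $H_0$. By \eqref{eq:piece}, there are at most $(4\mathrm e/\alpha)^r$ choices of the $r$ edges. Following a spanning tree, there are at most $nq^{4k}$ ways to map the piece into $H_*$. When the images use $2r$ distinct edges of $\Gamma$, the $r$ equations \eqref{eq:edge} are independent, and they all hold with probability $q^{-r}$. As $4\mathrm e/(\alpha q)\le1/\mathrm e$,
\[
\mathbb P\{\OPT\ge\alpha\}\le\sum_{k\ge\gamma N/q}\ \sum_{r\ge9k\log q}n^2(\mathrm eq^7)^k\mathrm e^{-r}\le2n^2\sum_{k\ge\gamma N/q}q^{-k}=o(1).\qedhere
\]
\end{proof}

\subsection{The Pseudo-expectation}

\begin{lemma}
For every $b$, we have $\SOS_D=1$ with $D=\lfloor\gamma N/84\rfloor$.
\end{lemma}
\begin{proof}
For $c\in\Fq^{E(\Gamma)}$, let $|c|$ be the size of its support, and let
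\[
\partial c=\sum_{e=uw}c_e\big(h_w-g_u(e)\big),
\]
a linear form in the unknowns of \eqref{eq:system}. The \emph{weight} of a linear form is the number of vertices of $\Gamma$ whose unknowns occur in it.

Consider a vertex that is touched by the support of $c$ but is absent from $\partial c$. If it is a right vertex, it meets at least two support edges. If it is a left vertex, it meets at least three, because evaluations of $g_u$ at two distinct points are linearly independent. When $|c|\le\gamma N/2$, (P3) therefore gives $|c|\le1.1(\text{weight}(\partial c)+|c|/2+|c|/3)$. Consequently,
\begin{equation}\label{eq:width}
|c|\le\gamma N/2\qquad\text{implies}\qquad|c|\le14\cdot\text{weight}(\partial c).
\end{equation}

Call a form $\zeta$ of weight at most $D$ \emph{derivable} if $\zeta=\partial c$ for some $c$ with $|c|\le\gamma N/2$. By \eqref{eq:width}, such a $c$ has $|c|\le\gamma N/6$. Applying \eqref{eq:width} to a difference shows that $c$ is unique. If a sum of two derivable forms has weight at most $D$, it is derivable from the sum of their vectors.

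Let $\omega$ be a primitive $q$th root of unity. The functions $\omega^\zeta$ of the unknowns are linearly independent. For $\zeta$ of weight at most $D$, define $\pE\omega^\zeta=\omega^{c\cdot b}$ if $\zeta$ is derivable from $c$, and $\pE\omega^\zeta=0$ otherwise. Extend by linearity. This functional commutes with complex conjugation, and $\pE1=1$.

Among forms of weight at most $D/2$, having a derivable difference is an equivalence relation. Choose a representative $\zeta_0$ in each class, and put $\psi_\zeta=\pE\omega^{\zeta-\zeta_0}$ for $\zeta$ in that class. Then $\pE\omega^{\zeta-\zeta'}$ equals $\psi_\zeta\overline{\psi_{\zeta'}}$ within a class and is zero across classes. So $\pE|p|^2\ge0$ for every linear combination $p$ of such $\omega^\zeta$.

Now substitute $z_{(u,f),(u',f')}=\mathbf 1\{u'=u,\ f'=f+g_u\}$. For every value of the unknowns this is a permutation matrix, so \eqref{eq:axioms} holds identically. A polynomial of degree $k$ in $z$ is a combination of functions $\omega^\zeta$ of weight at most $k$. We thus obtain a pseudo-expectation of degree $D$.

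Finally, the indicator of \eqref{eq:preserve} is $\frac1q\sum_{t\in\Fq}\omega^{t(g_u(e)-g_{u'}(e')+b_e-b_{e'})}$. The form $g_u(e)-g_{u'}(e')$ is derivable from $c=\mathbf 1_{e'}-\mathbf 1_e$, for which $c\cdot b=b_{e'}-b_e$. Hence the indicator has pseudo-expectation $1$ for every edge of $H_0$. The objective equals $1$, which is its largest possible value.
\end{proof}

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

We use two facts. First, if $X$ is doubly substochastic and $0\le X'\le X$, then
\begin{equation}\label{eq:lower}
Q(X)-Q(X')=(X-X')^\top M(X+X')\le2d\|X-X'\|_1.
\end{equation}
Second, for any $X$ and $\Delta$, averaging over the two signs gives
\begin{equation}\label{eq:sign}
\max_\pm Q(X\pm\Delta)\ge Q(X)+Q(\Delta)\ge Q(X)-\|\Delta\|_1^2.
\end{equation}

Round the entries of $X$ down to multiples of $2^{-r}$, where $r=\lceil2\log_2n\rceil$. By \eqref{eq:lower} this loses at most $2d$. We then remove one binary digit at a time. Suppose that $X$ is doubly substochastic and that its entries are multiples of $h$, a power of two with $h\le1/2$.

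The entries that are odd multiples of $h$ form a bipartite graph on the rows and columns, with at most $n/h$ edges. At each vertex, group the incident edges into couples, leaving at most one edge over. Linking coupled edges decomposes the graph into open trails and closed trails of even length. Let $k=\lceil\sqrt{d/h}\rceil$. In each trail, mark every $k$th edge and lower its entry by $h$. By \eqref{eq:lower}, this loses at most $2dn/k\le2n\sqrt{dh}$.

The unmarked edges form pieces with fewer than $2k$ edges each. For each piece in turn, add $+h$ and $-h$ alternately along it, choosing the better of the two patterns. By \eqref{eq:sign}, the total loss is at most $h^2\cdot2k\cdot n/h\le4n\sqrt{dh}$.

All entries are now nonnegative multiples of $2h$, and no couple has increased its sum. A row or column with an uncoupled edge had as its sum an odd multiple of $h$, hence at most $1-h$. It has gained at most $h$. So the matrix is still doubly substochastic.

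After the step with $h=1/2$ we have a partial permutation matrix. Completing it does not decrease $Q$. The total loss is at most $2d+6n\sqrt d\sum_{t\ge1}2^{-t/2}\le17n\sqrt d$. This is at most $\epsilon nd$, because $d^{-1/2}\le\epsilon^7\le\epsilon/64$. \qed

\section{Time Complexity of Algorithm~\ref{alg:main}}\label{app:time}

Only the convex programs need comment. With the matrix $R$ in (R3) as an auxiliary variable, $\calC_\tau$ is described by polynomially many linear and semidefinite constraints. We work in the affine space defined by (R1) and the zero entries that it forces.

Let $Y^0$ be the second moment matrix of a uniformly random permutation. Its other entries are at least $n^{-2}$. Its covariance is $\frac1{n-1}(I-J/n)\otimes(I-J/n)$, which is positive definite on the subspace to which (R1) confines all covariances. It satisfies (R3) strictly with $R=2J/n$. For $\tau=Q_U(Y^*)-1$, the point $Y^*+(Y^0-Y^*)/(2nd)$ therefore satisfies all inequality constraints with inverse-polynomial slack.

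The ellipsoid method~\cite{GLS} then finds, in polynomial time, a feasible point whose objective is within any prescribed inverse polynomial of the minimum. By strong convexity, we can make this point $n^{-10}$-close to the exact minimizer in the norm of Lemma~\ref{lem:seeds}. We use it as $Y_t$. This adds at most $4Kn^{-10}$ to the regret, which the proof of that lemma absorbs. For other values of $\tau$, we move on if no feasible point is found within the same time bound.

\end{document}
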